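\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\def\va{{\bf a}}\def\vb{{\bf b}}\def\vc{{\bf c}}\def\ve{{\bf e}}\def\vf{{\bf f}}
\def\vp{{\bf p}}\def\vq{{\bf q}}\def\vu{{\bf u}}\def\vw{{\bf w}}\def\vx{{\bf x}}
\def\vy{{\bf y}}\def\vz{{\bf z}}\def\vzero{{\bf 0}}\def\vone{{\bf 1}}
\def\vxi{{\boldsymbol\xi}}
\def\mA{{\bf A}}\def\mB{{\bf B}}\def\mC{{\bf C}}\def\mD{{\bf D}}\def\mE{{\bf E}}
\def\mF{{\bf F}}\def\mH{{\bf H}}\def\mI{{\bf I}}\def\mJ{{\bf J}}\def\mM{{\bf M}}
\def\mP{{\bf P}}\def\mR{{\bf R}}\def\mU{{\bf U}}
\def\fD{{\mathcal D}}\def\fH{{\mathcal H}}\def\fI{{\mathcal I}}\def\fO{{\mathcal O}}\def\fS{{\mathcal S}}
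\def\BR{{\mathbb R}}
\def\IGN{\textnormal{\texttt{IGN}}}
\def\PIGN{\textnormal{\texttt{P-IGN}}}

\begin{document}
\title{Incremental Gauss--Newton Methods with\\ Sharp Convergence Radius and Optimal Superlinear Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the local convergence radius of the incremental Gauss--Newton (IGN) method for $n$ equations in $d\le n$ unknowns with a $\nu$-H\"older continuous Jacobian.
The radius proved by Zhou, Liu, Liu and Luo is smaller than that of the classical Gauss--Newton method by a factor of order $(\varkappa n)^{-1/\nu}$, where $\varkappa$ is a condition number.
For the same algorithm and under weaker assumptions, we improve this factor to $\ln\ln n/\ln n$ when $\nu=1$ and to $n^{-(1-\nu)/(2\nu(1+\nu))}$ when $\nu<1$.
Both factors are sharp: we construct square systems on which the method diverges from a constant multiple of our radius.
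The results cover mini-batches.
We also show that a pruning step raises the guaranteed order per component evaluation from $(1+\nu)^{1/n}$ to $(1+\nu)^{1/d}$, and that no deterministic or randomized method has a higher order.
\end{abstract}

\section{Introduction}

We consider the system of nonlinear equations
\begin{align}\label{eq:prob}
\vf(\vx)=\vzero,
\end{align}
where $\vf:\BR^d\to\BR^n$ has a $\nu$-H\"older continuous Jacobian with constant $\fH_\nu$, and the Jacobian at the solution $\vx^*$ has smallest singular value $\mu>0$.

The Gauss--Newton method converges to $\vx^*$ with order $1+\nu$ from a ball whose radius is of order $(\mu/\fH_\nu)^{1/\nu}$ (see, e.g., \cite{goncalves}). It evaluates all $n$ equations before it moves.
Incremental methods move after each equation.
Those based on the extended Kalman filter have sublinear or linear guarantees \cite{bertsekas,moriyama,gop}.
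Zhou, Liu, Liu and Luo \cite{zhou} introduced the incremental Gauss--Newton (\IGN) method, which stores a linearization of every equation and renews one of them per iteration in $\fO(d^2)$ flops.
Their main theorem gives convergence of order $1+\nu$ per $n$ iterations, provided that $\vf$ is $L_f$-Lipschitz and
\begin{align}\label{eq:old}
\delta\triangleq\frac{\fH_\nu\Norm{\vx^0-\vx^*}^\nu}{\mu}\le\frac{1}{4\varkappa n},\qquad\text{where}\quad\varkappa\triangleq\frac{L_f}{\mu}\ge1 .
\end{align}
Thus both the radius and the order per iteration deteriorate as $n$ grows.

In this work, we improve both and show that the improvements are best possible. Let
\begin{align}\label{eq:rho}
\rho_\nu(n)\triangleq
\begin{cases}
\ln\ln n/\ln n, & \nu=1,\\
n^{-\frac{1-\nu}{2(1+\nu)}}, & 0<\nu<1.
\end{cases}
\end{align}
Our main result is that the unmodified \IGN\ method converges superlinearly whenever $\delta\le c_\nu\rho_\nu(n)$, where $c_\nu>0$ depends only on $\nu$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:radius}).
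Lipschitz continuity of $\vf$ is not needed.
Conversely, for large $n$ the method can diverge when $\delta=C\rho_\nu(n)$, with $C$ an absolute constant (Theorem~\ref{thm:sharp}).
With mini-batches, $n$ is replaced by the number of batches.
We then give a pruned variant that converges from the same ball and reaches relative accuracy $\epsilon$ with
\[
d\log_{1+\nu}\ln(1/\epsilon)+\fO_\nu(n\ln\ln(3n))
\]
component evaluations (Theorem~\ref{thm:pruned}).
The leading term in \cite{zhou} is $n\log_{1+\nu}\ln(1/\epsilon)$.
Our leading term is optimal among all methods, including its constant (Theorem~\ref{thm:order}).

\paragraph{Paper Organization}
Section~\ref{sec:pre} fixes the setting.
Section~\ref{sec:ign} recalls \IGN\ and determines its convergence radius.
Section~\ref{sec:pruned} treats the pruned method and the optimal order.
Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:conclusion} concludes.
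The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

This section collects the notation and the two standing assumptions.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $t\%m$ for $t$ modulo $m$.
The norm $\Norm{\cdot}$ is Euclidean for vectors and spectral for matrices.
The symbols $\sigma_{\min}(\mA)$ and $\mA^\dagger$ denote the smallest singular value and the pseudoinverse, $\ve_i$ is a standard basis vector, $\vone$ is the all-ones vector, and $B(\vc,h)$ is an open ball.
The Jacobian of $\vf=[f_1,\dots,f_n]^\top$ is $\mJ$.
A \emph{component evaluation} returns $f_i(\vx)$ and $\nabla f_i(\vx)$ for one pair $(i,\vx)$.
Our rates are expressed through the exponents
\[
\omega_j\triangleq\sum_{i=0}^{j-1}(1+\nu)^i=\frac{(1+\nu)^j-1}{\nu}.
\]

\subsection{Assumptions}
\begin{asm}\label{asm:holder}
There are $\nu\in(0,1]$ and $\fH_\nu>0$ with $\Norm{\mJ(\vx)-\mJ(\vy)}\le\fH_\nu\Norm{\vx-\vy}^\nu$ for all $\vx,\vy\in\BR^d$.
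\end{asm}
\begin{asm}\label{asm:sol}
We have $n\ge d$, and problem \eqref{eq:prob} has a solution $\vx^*$ with $\mu\triangleq\sigma_{\min}(\mJ(\vx^*))>0$.
\end{asm}
These are Assumptions 2 and 3 of \cite{zhou}.
Our convergence results do not use the remaining assumption of that paper, the Lipschitz continuity of $\vf$.
Our hard instances satisfy it with $\varkappa=\fO(1)$.
Throughout, $\delta$ is the scaled initial distance defined in \eqref{eq:old}.

\section{The Sharp Radius of the Incremental Gauss--Newton Method}\label{sec:ign}

In this section, we recall the method, enlarge its convergence radius, and show that the new radius is sharp.

\subsection{The Algorithm}

Partition $[n]$ into nonempty blocks $\fS_0,\dots,\fS_{m-1}$.
Let $\mP_i\in\BR^{n\times n}$ be the projector onto the coordinates in $\fS_i$, and let $\mP_I=\sum_{i\in I}\mP_i$.
Algorithm~\ref{alg:ign} is the method of \cite{zhou}.
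Singleton blocks ($m=n$) give their \IGN, and blocks of size $k$ give their mini-batch method with $m=\lceil n/k\rceil$.
We use the name \IGN\ for all of these.
An \emph{epoch} consists of the iterations $t=jm,\dots,jm+m-1$.

\begin{algorithm}[ht]
\caption{Incremental Gauss--Newton Method (\IGN) \cite{zhou}}\label{alg:ign}
\begin{algorithmic}[1]
\State \textbf{Input:} $\vx^0\in\BR^d$; set $\vz_0^0=\dots=\vz_{m-1}^0=\vx^0$
\For{$t=0,1,\dots$}
\State $\vx^{t+1}=\arg\min_{\vx}\big\|\sum_{i=0}^{m-1}\mP_i\big(\vf(\vz_i^t)+\mJ(\vz_i^t)(\vx-\vz_i^t)\big)\big\|^2$
\State $\vz_i^{t+1}=\vx^{t+1}$ for $i=t\%m$, and $\vz_i^{t+1}=\vz_i^t$ for the other $i$
\EndFor
\end{algorithmic}
\end{algorithm}

We call the affine map inside the norm the \emph{stored model}. Define
\[
\vb(\vz)\triangleq\mJ(\vz)(\vz-\vx^*)-\vf(\vz),\qquad
\mA^t\triangleq\sum_i\mP_i\mJ(\vz_i^t),\qquad
\vb^t\triangleq\sum_i\mP_i\vb(\vz_i^t),\qquad
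\mH^t\triangleq(\mA^t)^\top\mA^t .
\]
The stored model equals $\mA^t(\vx-\vx^*)-\vb^t$. Hence, if $\mH^t$ is non-singular,
\begin{align}\label{eq:step}
\vx^{t+1}-\vx^*=(\mA^t)^\dagger\vb^t .
\end{align}
The implementation in \cite{zhou} updates $(\mH^t)^{-1}$ by the Woodbury formula, at $\fO(d^2)$ flops per iteration for singleton blocks.
By the matrix determinant lemma, that update is well defined whenever $\mH^t$ and $\mH^{t+1}$ are non-singular.

\subsection{The Convergence Analysis}

We begin with an elementary bound. Working with \eqref{eq:step} instead of the normal equations already removes $\varkappa$ and weakens condition \eqref{eq:old} for every $n$.

\begin{prop}\label{prop:simple}
Under Assumptions~\ref{asm:holder} and~\ref{asm:sol}, if $\delta\le1/(4\sqrt m)$, then \IGN\ satisfies $\mH^t\succeq(9\mu^2/16)\mI$ and
$\Norm{\vx^t-\vx^*}\le3^{-\omega_{\lceil t/m\rceil}}\Norm{\vx^0-\vx^*}$ for all $t\ge0$.
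\end{prop}

The factor $\sqrt m$ comes from treating the stored points as unrelated.
In fact they are consecutive iterates, and we exploit this by measuring their increments at every dyadic scale.

Let $L=\lceil\log_2m\rceil$.
For $\ell\in[L]$, let $T_\ell$ be the set of odd multiples of $2^{L-\ell}$ in $[m-1]$, and put $t^-=t-2^{L-\ell}$ for $t\in T_\ell$.
For a sequence $\mF=(\mF_0,\dots,\mF_{N-1})$ of vectors or matrices with $1\le N\le m$, define
\[
v_0(\mF)\triangleq\Norm{\mF_0},\qquad
v_\ell(\mF)\triangleq\Big(\sum_{t\in T_\ell,\;t<N}\Norm{\mF_t-\mF_{t^-}}^2\Big)^{1/2}\quad(\ell\in[L]).
\]
Let $\pi_\ell(i)=2^{L-\ell}\lfloor i/2^{L-\ell}\rfloor$, and let $\fD_\ell$ be the partition of $\{0,\dots,N-1\}$ into the level sets of $\pi_\ell$.
The next lemma is a version of the Rademacher--Menshov dyadic argument.

\begin{lem}\label{lem:chain}
Suppose that each $\mF_i$ has $n$ rows, and let $\mF^{(\ell)}\triangleq\sum_{i<N}\mP_i\mF_{\pi_\ell(i)}$, so that $\mF^{(L)}=\sum_{i<N}\mP_i\mF_i$. For $0\le\ell\le L$, we have
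\[
\big\|\mF^{(\ell)}\big\|\le\sum_{j=0}^{\ell}v_j(\mF)
\qquad\text{and}\qquad
\Big(\sum_{I\in\fD_\ell}\big\|\mP_I(\mF^{(L)}-\mF^{(\ell)})\big\|^2\Big)^{1/2}\le\sum_{j=\ell+1}^{L}v_j(\mF).
\]
\end{lem}

Summing H\"older increments over the scales produces the quantity
\[
\Lambda\triangleq\sum_{\ell=0}^L2^{\ell(1-\nu)/2},
\]
which equals $L+1$ for $\nu=1$ and is $\fO_\nu(m^{(1-\nu)/2})$ for $\nu<1$.

Call the problem \emph{normalized} if $\vx^*=\vzero$, $\fH_\nu=1$, and $\mJ(\vzero)$ has orthonormal columns.
An affine change of variables and a scaling of $\vf$ reduce the analysis to this case.
For a normalized problem, write $\mE(\vz)=\mJ(\vz)-\mJ(\vzero)$.
We say that points $\vz_0,\dots,\vz_{m-1}$ are \emph{$(\alpha,\beta)$-regular} if
\[
\max_i\Norm{\mE(\vz_i)}\le\alpha,\qquad
\sum_{\ell=1}^Lv_\ell\big((\mE(\vz_i))_i\big)\le\frac1{16},\qquad
\Big\|\sum_i\mP_i\vb(\vz_i)\Big\|\le\beta .
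\]
The key lemma says that an epoch preserves regularity and improves its parameters.

\begin{lem}\label{lem:epoch}
For a normalized problem, suppose that the stored points at the start of an epoch are $(\alpha,\beta)$-regular, where
\[
(2\beta)^\nu\le\alpha\le\frac1{16}\qquad\text{and}\qquad
\eta\triangleq\Lambda\big(4\beta(1+8\alpha)^L\big)^\nu\le\frac1{16}.
\]
Then $\sigma_{\min}(\mA^t)\ge3/4$ throughout the epoch, all $m$ new iterates have norm at most $2\beta$, and these iterates are $((2\beta)^\nu,6\eta\beta)$-regular.
\end{lem}

Applying Lemma~\ref{lem:epoch} to successive epochs gives the main theorem.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{asm:holder} and~\ref{asm:sol}, run \IGN\ with $m$ blocks from a point $\vx^0\ne\vx^*$ such that
\begin{align}\label{eq:theta}
\theta\triangleq64\,\Lambda\,\delta^{1+\nu}(1+8\delta)^L\le\frac14 .
\end{align}
Then $\mH^t\succeq(9\mu^2/16)\mI$ for all $t\ge0$, and for all $t\ge1$ we have
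\[
\Norm{\vx^t-\vx^*}\le2\delta\,\theta^{\,\omega_{\lceil t/m\rceil-1}}\Norm{\vx^0-\vx^*}.
\]
\end{thm}

Solving \eqref{eq:theta} for $\delta$ gives an explicit radius. On this larger ball, the rate of \cite[Theorems 1 and 2]{zhou} holds in its original form.

\begin{cor}\label{cor:radius}
For each $\nu\in(0,1]$ there is $c_\nu>0$, with $c_1=1/42$, such that \eqref{eq:theta} holds whenever $m\ge16$ and
\[
\Norm{\vx^0-\vx^*}\le\Big(\frac{c_\nu\,\rho_\nu(m)\,\mu}{\fH_\nu}\Big)^{1/\nu}.
\]
In that case $\Norm{\vx^t-\vx^*}\le r_t$, where $r_0=\dots=r_m=\Norm{\vx^0-\vx^*}$ and, for $t\ge m$,
\[
r_{t+1}=c^{(1+\nu)^{\lfloor t/m\rfloor-1}}r_t\qquad\text{with}\qquad
c=1-\frac1m\Big(1-(2+2\nu)^{-(1+\nu)}\Big).
\]
\end{cor}

For a Lipschitz continuous Jacobian and singleton blocks, the radius therefore changes from
\[
\frac{\mu^2}{4L_f\fH_1\,n}\qquad\text{to}\qquad\frac{\mu}{42\,\fH_1}\cdot\frac{\ln\ln n}{\ln n}.
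\]
We have not optimized the constants, and Proposition~\ref{prop:simple} gives the larger ball when $m$ is small.

\subsection{The Sharpness of the Radius}

The following theorem matches Corollary~\ref{cor:radius}, including the factor $\ln\ln m$.

\begin{thm}\label{thm:sharp}
There is an absolute constant $C$ with the following property.
Let $\nu\in(0,1]$ and $\mu,\fH_\nu>0$, partition $[n]$ into $m\ge16$ blocks, and let $C\rho_\nu(m)\le\delta\le1$.
Then there are a $C\mu$-Lipschitz function $\vf:\BR^n\to\BR^n$ satisfying Assumptions~\ref{asm:holder} and~\ref{asm:sol}, and a point $\vx^0$ with $\fH_\nu\Norm{\vx^0-\vx^*}^\nu=\delta\mu$, such that all matrices $\mH^t$ of \IGN\ are non-singular and
\[
\Norm{\vx^t-\vx^*}\to\infty\qquad\text{and}\qquad\Norm{\vf(\vx^t)}\to\infty .
\]
\end{thm}

Since $\rho_\nu(m)\to0$, the range of $\delta$ is nonempty for all large $m$.
Hence, for each fixed $\nu$, the largest convergence radius of \IGN\ that is valid in all dimensions is
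\[
\Theta_\nu\Big(\big(\rho_\nu(m)\,\mu/\fH_\nu\big)^{1/\nu}\Big)\qquad\text{as }m\to\infty .
\]
In the example, one group of equations drives the first epoch through many well-separated points.
At each of these points, one equation of a second group has a slightly tilted gradient.
The method stores all the tilts together, and they make $\mA^t$ nearly singular.

\section{The Extension to Pruned Methods}\label{sec:pruned}

When $n>d$, the rate can be improved as well.
The system is consistent, so $d$ suitable equations determine $\vx^*$ locally, and they can be identified from the stored Jacobian.
We use the following result of Osinsky.

\begin{lem}[{\cite[Theorem 5]{osinsky}}]\label{lem:select}
Given $\mU\in\BR^{n\times d}$ with orthonormal columns, one can find in $\fO(nd^2)$ operations a set $\fI$ of $d$ rows such that $\Norm{\mU_\fI^{-1}}\le\sqrt{1+d(n-d)}$.
\end{lem}

\begin{algorithm}[ht]
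\caption{Pruned Incremental Gauss--Newton Method (\PIGN)}\label{alg:pign}
\begin{algorithmic}[1]
\State Run \IGN\ with $m$ blocks from $\vx^0$ for $j_0=1+\lceil\log_{1+\nu}\log_3(12n^2)\rceil$ epochs
\State Compute a thin QR factorization $\mA^{j_0m}=\mU\mR$ and choose $\fI$ by Lemma~\ref{lem:select}
\State Run \IGN\ with singleton blocks on $(f_i)_{i\in\fI}$ from $\bar\vx^0=\vx^{j_0m}$, producing $\bar\vx^1,\bar\vx^2,\dots$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:pign}, the selection and the restart take $\fO(nd^2)$ flops once, which is the cost of one epoch.
Each later iteration takes one component evaluation, $\fO(d^2)$ flops and $\fO(d^2)$ memory.
The method does not need to know $\mu$ or $\fH_\nu$.

\begin{thm}\label{thm:pruned}
Under Assumptions~\ref{asm:holder} and~\ref{asm:sol}, suppose that $\vx^0$ satisfies the condition of Proposition~\ref{prop:simple} or that of Theorem~\ref{thm:main}. Then \PIGN\ is well defined and
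\[
\Norm{\bar\vx^t-\vx^*}\le3^{-\omega_{\lceil t/d\rceil}}\Norm{\vx^0-\vx^*}\qquad\text{for all }t\ge0 .
\]
For $0<\epsilon\le1/e$, it reaches the error $\epsilon\Norm{\vx^0-\vx^*}$ within $d\log_{1+\nu}\ln(1/\epsilon)+(j_0+4)n$ component evaluations.
\end{thm}

With $m=1$ in the first stage, the initial condition is just $\delta\le1/4$.

Finally, the order $(1+\nu)^{1/d}$ cannot be exceeded.
By a \emph{method} we mean any measurable, possibly randomized, rule that chooses the $t$-th component evaluation $(i_t,\vx^t)$ from the earlier answers.
Its memory and arithmetic are unrestricted, and an output is counted as one more query point.

\begin{thm}\label{thm:order}
Let $n\ge d$, $\nu\in(0,1]$, $\mu,\fH_\nu,r>0$ and $\vx^0\in\BR^d$. There is $K=K(d,\nu,\mu,\fH_\nu,r)$ with the following property.
For every method, some $2\mu$-Lipschitz function $\vf:\BR^d\to\BR^n$ satisfies Assumptions~\ref{asm:holder} and~\ref{asm:sol}, has a unique zero $\vx^*$ with $\Norm{\vx^0-\vx^*}\le r$, and with probability at least $1/2$ gives
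\[
\Norm{\vx^t-\vx^*}\ge\exp\big(-K(1+\nu)^{t/d}\big)\qquad\text{for all }t\ge1 .
\]
\end{thm}

Thus, with the other parameters fixed, the local complexity is $d\log_{1+\nu}\ln(1/\epsilon)+\fO(1)$ component evaluations as $\epsilon\to0$.
For $n=d$, the order of \IGN\ itself is optimal.

\section{Related Work}\label{sec:related}

\begin{table}[ht]
\centering
\caption{Local guarantees in terms of $\delta=\fH_\nu\|\vx^0-\vx^*\|^\nu/\mu$. The order is per component evaluation. The rows for \IGN\ use singleton blocks.}\label{tab:compare}
\smallskip
\begin{tabular}{lccc}
\toprule
Methods & Initial condition & Order & Needs Lipschitz $\vf$\\
\midrule
Gauss--Newton \cite{goncalves} & $\delta\le$ a constant & $(1+\nu)^{1/n}$ & no\\
\IGN\ \cite{zhou} & $\delta\le1/(4\varkappa n)$ & $(1+\nu)^{1/n}$ & yes\\
\IGN\ (Corollary~\ref{cor:radius}) & $\delta\le c_\nu\rho_\nu(n)$, sharp & $(1+\nu)^{1/n}$ & no\\
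\PIGN, $m=n$ (Theorem~\ref{thm:pruned}) & $\delta\le c_\nu\rho_\nu(n)$ & $(1+\nu)^{1/d}$, optimal & no\\
\PIGN, $m=1$ (Theorem~\ref{thm:pruned}) & $\delta\le1/4$ & $(1+\nu)^{1/d}$, optimal & no\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} places our results next to the earlier ones.
The closest work is \cite{zhou}, to which Algorithm~\ref{alg:ign} and its order $1+\nu$ per epoch are due.
We know of no later improvement of its radius.
Its mini-batch theorem requires $\delta\le1/(4\varkappa k\lceil n/k\rceil)$, which does not improve with the batch size $k$. Our condition depends only on the number of batches.

Incremental Newton and quasi-Newton methods converge superlinearly for strongly convex finite sums \cite{rodomanov,mokhtari,lll}.
There each component is a whole function of the sum, and the summands need not share a minimizer, so they cannot be pruned.
The recent randomized quasi-Gauss--Newton methods of Liu and Luo \cite{liuluo} handle general rectangular systems, including inconsistent ones.
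They evaluate the whole residual at each iteration, and their guarantee for $n>d$ is linear.

Several tools in our proofs are classical.
The dyadic argument of Lemma~\ref{lem:chain} also underlies the logarithmic bound for triangular truncation \cite{kp}, which Oswald and Zhou \cite{oz} applied to cyclic Kaczmarz methods for linear systems.
In our setting, the matrix being decomposed depends on the iterates, and Lemma~\ref{lem:epoch} controls this feedback one scale at a time.
Theorem~\ref{thm:sharp} uses Hilbert's inequality \cite{mv} and the standard partial-fraction solution of a Cauchy system. The resulting power growth is familiar from Toeplitz matrices with Fisher--Hartwig symbols \cite{bs}.
Well-conditioned square submatrices were studied in \cite{gtz}, and Theorem~\ref{thm:pruned} is a short consequence of our analysis and the algorithm of \cite{osinsky}.
Theorem~\ref{thm:order} hides the solution in nested regions, in the tradition of oracle lower bounds \cite{ny}.

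\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case convergence radius of \IGN\ and its mini-batch version, up to a factor that depends only on $\nu$.
The radius is free of the condition number, and for Lipschitz continuous Jacobians it is within a factor $\fO(\ln n/\ln\ln n)$ of the Gauss--Newton radius.
We have also identified $(1+\nu)^{1/d}$ as the optimal order per component evaluation.

Our divergent example uses the cyclic order and a dimension that grows with the number of blocks.
The radius for $d\ll m$ and the radius under random reshuffling remain open.

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\medskip
\noindent Section~\ref{app:basic} contains estimates for Jacobians, and Section~\ref{app:cauchy} studies the matrix used in the divergent example.
Sections~\ref{app:ign} and~\ref{app:pign} prove the results of Sections~\ref{sec:ign} and~\ref{sec:pruned}.

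\section{Some Basic Estimates for Jacobians}\label{app:basic}

If the index sets $I$ are pairwise disjoint, then the projectors $\mP_I$ have orthogonal ranges. Hence any matrices $\mM_I$ satisfy
\begin{align}\label{eq:stack}
\Big\|\sum_I\mP_I\mM_I\Big\|^2\le\sum_I\Norm{\mM_I}^2 .
\end{align}

\begin{lem}\label{lem:b}
Under Assumptions~\ref{asm:holder} and~\ref{asm:sol}, if $\vx$ and $\vy$ are within distance $s$ of $\vx^*$, then
\[
\Norm{\vb(\vx)}\le\fH_\nu\Norm{\vx-\vx^*}^{1+\nu}\qquad\text{and}\qquad
\Norm{\vb(\vx)-\vb(\vy)}\le3s\fH_\nu\Norm{\vx-\vy}^\nu .
\]
\end{lem}
\begin{proof}
Integrating the Jacobian along the segment gives
$\Norm{\mJ(\vx)(\vx-\vy)-\vf(\vx)+\vf(\vy)}\le\fH_\nu\Norm{\vx-\vy}^{1+\nu}$.
The choice $\vy=\vx^*$ proves the first bound. The second follows from $\Norm{\vx-\vy}\le2s$ and
\[
\vb(\vx)-\vb(\vy)=(\mJ(\vx)-\mJ(\vy))(\vy-\vx^*)+\big[\mJ(\vx)(\vx-\vy)-\vf(\vx)+\vf(\vy)\big].\qedhere
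\]
\end{proof}

For the hard instances, fix a smooth function $\chi:\BR\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$.
A \emph{bump} with center $\vc$, radius $h$ and data $(\va,\mB)$ is the map
\[
\phi(\vx)=\chi\big(\Norm{\vx-\vc}^2/h^2\big)\,\big(\va+\mB(\vx-\vc)\big).
\]
It is affine on $B(\vc,h/2)$, and it vanishes together with its Jacobian $\phi'$ outside $B(\vc,h)$.
By the product rule, there is an absolute constant $C_0\ge1$, independent of the dimension, such that
\begin{align}\label{eq:bump}
\Norm{\phi'(\vx)}\le C_0\Gamma\quad\text{and}\quad
\Norm{\phi'(\vx)-\phi'(\vy)}\le\frac{C_0\Gamma}{h}\Norm{\vx-\vy},\qquad\text{where }\Gamma=\frac{\Norm{\va}}h+\Norm{\mB}.
\end{align}
Put $\lambda=1/(8C_0)$. We call the bump \emph{admissible} if $\Norm{\va}\le\lambda h^{1+\nu}$ and $\Norm{\mB}\le\lambda h^\nu$.

\begin{lem}\label{lem:bump}
An admissible bump satisfies $\Norm{\phi'}\le h^\nu/4$.
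Let $\vf(\vx)=\vx+\sum_j\phi_j(\vx)$ with admissible bumps $\phi_j$, where the series and the series of Jacobians converge locally uniformly.
If at each point at most one $\phi_j'$ is nonzero, then $\vf$ satisfies Assumption~\ref{asm:holder} with $\fH_\nu=1$.
\end{lem}
\begin{proof}
Admissibility gives $C_0\Gamma\le h^\nu/4$. By \eqref{eq:bump}, this proves the first claim and also
\[
\Norm{\phi'(\vx)-\phi'(\vy)}\le\frac{h^\nu}4\min\Big\{2,\frac{\Norm{\vx-\vy}}h\Big\}\le\frac12\Norm{\vx-\vy}^\nu .
\]
At most two bumps contribute to $\mJ(\vx)-\mJ(\vy)$.
\end{proof}

It suffices to build the hard instances for $\mu=\fH_\nu=1$. The general case follows by passing to $\mu R\,\vf(\vx/R)$ with $R=(\mu/\fH_\nu)^{1/\nu}$.

\section{The Auxiliary Matrix and Its Properties}\label{app:cauchy}

\begin{lem}\label{lem:cauchy}
For $0<\gamma\le1/8$ and $k\ge1$, let $\mC_k\in\BR^{k\times k}$ have entries $\gamma/(i-j+\gamma)$.
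Then $\Norm{\mC_k-\mI}\le4\gamma$, and the first entry of $\mC_k^{-1}\vone$ is at least $k^\gamma$.
\end{lem}
\begin{proof}
The diagonal entries equal $1$. For $s=i-j\ne0$, we have
\[
\frac{\gamma}{s+\gamma}=\frac\gamma s-\frac{\gamma^2}{s(s+\gamma)}.
\]
Hilbert's inequality \cite{mv} states that the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has norm at most $\pi$.
The matrix formed by the last terms has absolute row and column sums at most $2\gamma^2\sum_{s\ge1}(s^2-1/4)^{-1}=4\gamma^2$.
Hence $\Norm{\mC_k-\mI}\le\pi\gamma+4\gamma^2\le4\gamma$, and $\mC_k$ is invertible.

Comparing residues and the limits at infinity gives
\[
\prod_{i=1}^k\frac{z-i}{z-i+\gamma}=1-\sum_{j=1}^k\frac{\gamma u_j}{z-j+\gamma},
\qquad\text{where}\quad u_j=\prod_{i\ne j}\Big(1+\frac\gamma{i-j}\Big).
\]
Setting $z=1,\dots,k$ shows that $\mC_k\vu=\vone$. Finally,
$u_1=\prod_{s=1}^{k-1}(1+\gamma/s)\ge\prod_{s=1}^{k-1}(1+1/s)^\gamma=k^\gamma$.
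\end{proof}

\section{The Convergence Analysis for \texttt{IGN}}\label{app:ign}

\subsection{Proof of Proposition~\ref{prop:simple}}
\begin{proof}
Let $s_j=3^{-\omega_j}\Norm{\vx^0-\vx^*}$, and suppose that all stored points are within $s_j$ of $\vx^*$.
By \eqref{eq:stack} and Lemma~\ref{lem:b},
\[
\Norm{\mA^t-\mJ(\vx^*)}\le\sqrt m\,\fH_\nu s_j^\nu\le\frac\mu4\qquad\text{and}\qquad\Norm{\vb^t}\le\sqrt m\,\fH_\nu s_j^{1+\nu}.
\]
Thus $\sigma_{\min}(\mA^t)\ge3\mu/4$. Since $\omega_{j+1}=1+(1+\nu)\omega_j$, equation \eqref{eq:step} gives
\[
\Norm{\vx^{t+1}-\vx^*}\le\tfrac43\sqrt m\,\delta\,3^{-(1+\nu)\omega_j}s_0\le s_{j+1}\le s_j .
\]
The supposition therefore persists, and after an epoch all stored points are within $s_{j+1}$ of $\vx^*$.
Induction on $j$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
If $\pi_j(i)=t\in T_j$, then $\pi_{j-1}(i)=t^-$. Otherwise $\pi_{j-1}(i)=\pi_j(i)$. Hence
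\[
\mF^{(j)}-\mF^{(j-1)}=\sum_{t\in T_j,\;t<N}\mP_{K_t}(\mF_t-\mF_{t^-}),\qquad K_t=\{i<N:\pi_j(i)=t\}.
\]
By \eqref{eq:stack}, this difference has norm at most $v_j(\mF)$. Since $\|\mF^{(0)}\|\le v_0(\mF)$, the first bound follows.
For $j>\ell$, each $K_t$ lies in a single member of $\fD_\ell$. Applying \eqref{eq:stack} within each member gives
$\sum_{I\in\fD_\ell}\|\mP_I(\mF^{(j)}-\mF^{(j-1)})\|^2\le v_j(\mF)^2$.
Minkowski's inequality over $j=\ell+1,\dots,L$ gives the second bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:epoch}}
\begin{proof}
Let $\vz_0,\dots,\vz_{m-1}$ be the stored points at the start of the epoch, and let $\vx_0,\dots,\vx_{m-1}$ be the new iterates.
After $s$ blocks have been renewed, the stored model is $\mA_s\vx-\vb_s$, where
\[
\mA_s=\mJ(\vzero)+\sum_{i<s}\mP_i\mE(\vx_i)+\sum_{i\ge s}\mP_i\mE(\vz_i),\qquad
\vb_s=\sum_{i<s}\mP_i\vb(\vx_i)+\sum_{i\ge s}\mP_i\vb(\vz_i).
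\]
We track the iterate together with its least-squares residual $\vy_s$. If $\mA_s$ has full column rank, the stacked vector $\vw_s=(\vx_s,\vy_s)\in\BR^{d+n}$ is determined by
\begin{align}\label{eq:aug}
\mA_s\vx_s+\vy_s=\vb_s,\qquad\mA_s^\top\vy_s=\vzero .
\end{align}
We prove by induction on $N=0,\dots,m$ that $\vw=(\vw_0,\dots,\vw_{N-1})$ is well defined and
\begin{align}\label{eq:ind}
\Norm{\vw_i}\le2\beta\quad(i<N),\qquad v_\ell(\vw)\le4\beta(1+8\alpha)^\ell\quad(0\le\ell\le L).
\end{align}
For $N=0$ there is nothing to prove, and we take all $v_\ell$ of an empty sequence to be zero.
Assume \eqref{eq:ind} for some $N$. Sequences below are indexed by $i<N$ unless stated otherwise.

\medskip\noindent\textbf{Part I: the stored model.}
Let $V=4\beta(1+8\alpha)^L$, so that $\eta=\Lambda V^\nu$. Since $|T_\ell|\le2^\ell$, H\"older's inequality gives
\[
\Big(\sum_{t\in T_\ell,\;t<N}\Norm{\vx_t-\vx_{t^-}}^{2\nu}\Big)^{1/2}\le2^{\ell(1-\nu)/2}V^\nu .
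\]
Combining this with $\Norm{\vx_i}\le2\beta\le V$, Assumption~\ref{asm:holder} and Lemma~\ref{lem:b}, we obtain
\begin{align}\label{eq:new}
\sum_{\ell=0}^Lv_\ell\big((\mE(\vx_i))_i\big)\le\eta\qquad\text{and}\qquad
\sum_{\ell=0}^Lv_\ell\big((\vb(\vx_i))_i\big)\le6\eta\beta .
\end{align}
Lemma~\ref{lem:chain} and the regularity of $\vz_0,\dots,\vz_{m-1}$ now show that, for all $s\le N$,
\[
\Norm{\mA_s-\mJ(\vzero)}\le\eta+\alpha+\frac1{16}\le\frac14\qquad\text{and}\qquad\Norm{\vb_s}\le6\eta\beta+\beta\le\frac{11}8\beta .
\]
In particular, $\sigma_{\min}(\mA_s)\ge3/4$.
If $N=m$, then these bounds, \eqref{eq:ind}, \eqref{eq:new} and Lemma~\ref{lem:chain} give all assertions of the lemma.
If $N<m$, then $\vw_N$ is well defined, and
\[
\Norm{\vb_N}^2=\Norm{\mA_N\vx_N}^2+\Norm{\vy_N}^2\ge\tfrac9{16}\Norm{\vw_N}^2
\]
gives $\Norm{\vw_N}\le2\beta$. It remains to bound $v_\ell(\vw_0,\dots,\vw_N)$ for $\ell\in[L]$.

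\medskip\noindent\textbf{Part II: one increment.}
Put $\mD_i=\mE(\vx_i)-\mE(\vz_i)$, $\vu_i=\mD_i\vx_i$ and $\vc=\sum_{i<N}\mP_i(\vb(\vx_i)-\vb(\vz_i))$.
By $(2\beta)^\nu\le\alpha$, regularity and \eqref{eq:new},
\begin{align}\label{eq:D}
\Norm{\mD_i}\le2\alpha,\qquad\sum_{j=1}^Lv_j(\mD)\le\frac18,\qquad\Norm{\vc}\le\frac{11}8\beta .
\end{align}
Fix $\ell\in[L]$ and $t\in T_\ell$ with $t\le N$. Let $s=t^-$ and $I=\{s,\dots,t-1\}$.
Then $I\in\fD_\ell$, and $\pi_\ell(i)=\pi_{\ell-1}(i)=s$ for all $i\in I$. Therefore
\[
\vb_t-\vb_s=\mP_I\vc,\qquad\mA_t-\mA_s=\mP_I\mD_s+\mR_I,\qquad\text{where }\mR_I=\mP_I(\mD^{(L)}-\mD^{(\ell)}).
\]
Subtracting the equations \eqref{eq:aug} for $s$ from those for $t$ yields
\begin{align*}
\mA_t(\vx_t-\vx_s)+(\vy_t-\vy_s)&=\vp_t\triangleq\mP_I\vc-\mP_I\vu^{(\ell-1)}-\mR_I\vx_s,\\
\mA_t^\top(\vy_t-\vy_s)&=\vq_t\triangleq-\mD_s^\top\mP_I\vy^{(\ell-1)}-\mR_I^\top\vy_s .
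\end{align*}
The solution of this system is
\[
\vw_t-\vw_s=\big(\mA_t^\dagger\vp_t,\;(\mI-\mA_t\mA_t^\dagger)\vp_t\big)+\big(-(\mA_t^\top\mA_t)^{-1}\vq_t,\;(\mA_t^\dagger)^\top\vq_t\big).
\]
Since $\sigma_{\min}(\mA_t)\ge3/4$, the two terms have norms at most $\frac43\Norm{\vp_t}$ and $\frac{20}9\Norm{\vq_t}$. Hence
\begin{align}\label{eq:inc}
\Norm{\vw_t-\vw_s}\le\tfrac32\Norm{\vp_t}+\tfrac52\Norm{\vq_t}.
\end{align}

\medskip\noindent\textbf{Part III: one scale.}
Let $S=\sum_{j=0}^{\ell-1}v_j(\vw)$.
We have $v_0(\vu)\le2\alpha v_0(\vw)$, and $v_j(\vu)\le2\alpha v_j(\vw)+2\beta v_j(\mD)$ for $j\ge1$.
Lemma~\ref{lem:chain} and \eqref{eq:D} give
\[
\big\|\vy^{(\ell-1)}\big\|\le S,\qquad
\big\|\vu^{(\ell-1)}\big\|\le2\alpha S+\frac\beta4,\qquad
\Big(\sum_{I\in\fD_\ell}\Norm{\mR_I}^2\Big)^{1/2}\le\frac18 .
\]
Distinct $t\in T_\ell$ have disjoint sets $I$. Summing over $t\in T_\ell$ with $t\le N$, we obtain
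\[
\Big(\sum_t\Norm{\vp_t}^2\Big)^{1/2}\le\frac{11}8\beta+\Big(2\alpha S+\frac\beta4\Big)+\frac\beta4,
\qquad
\Big(\sum_t\Norm{\vq_t}^2\Big)^{1/2}\le2\alpha S+\frac\beta4 .
\]
By \eqref{eq:inc} and the induction hypothesis,
\[
v_\ell(\vw_0,\dots,\vw_N)\le\frac{55}{16}\beta+8\alpha S
\le4\beta+8\alpha\sum_{j=0}^{\ell-1}4\beta(1+8\alpha)^j=4\beta(1+8\alpha)^\ell .
\]
This proves \eqref{eq:ind} for $N+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{Part I: normalization.}
Let $R=(\mu/\fH_\nu)^{1/\nu}$ and $\mM=\mu^{-1}(\mJ(\vx^*)^\top\mJ(\vx^*))^{1/2}\succeq\mI$.
Substitute $\vx=\vx^*+R\mM^{-1}\hat\vx$ and set $\hat\vf(\hat\vx)=\vf(\vx)/(\mu R)$. Then
\[
\hat\mJ(\hat\vx)=\mu^{-1}\mJ(\vx)\mM^{-1}\qquad\text{and}\qquad\hat\vb(\hat\vx)=\vb(\vx)/(\mu R).
\]
Since $\Norm{\mM^{-1}}\le1$, the new problem is normalized.
Its stored models are those of $\vf$ divided by $\mu R$, so the two runs of \IGN\ correspond under the substitution. Moreover,
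\begin{align}\label{eq:back}
\Norm{\vx^t-\vx^*}\le R\Norm{\hat\vx^t}\qquad\text{and}\qquad\sigma_{\min}(\mA^t)\ge\mu\,\sigma_{\min}(\hat\mA^t).
\end{align}
The norm of $\hat\vx^0$ may be large, but regularity does not involve it.
Assumption~\ref{asm:holder} and Lemma~\ref{lem:b}, applied in the original variables, give $\|\hat\mE(\hat\vx^0)\|\le\delta$ and $\|\hat\vb(\hat\vx^0)\|\le\delta^{1+1/\nu}$.
The initial stored points coincide, so they are $(\alpha_0,\beta_0)$-regular with $\alpha_0=\delta$ and $\beta_0=\delta^{1+1/\nu}$.

\medskip\noindent\textbf{Part II: induction over epochs.}
Define
\[
\eta_j=\Lambda\big(4\beta_j(1+8\alpha_j)^L\big)^\nu,\qquad\alpha_{j+1}=(2\beta_j)^\nu,\qquad\beta_{j+1}=6\eta_j\beta_j .
\]
We claim that, for all $j\ge0$,
\begin{align}\label{eq:epochs}
(2\beta_j)^\nu\le\alpha_j\le\frac1{16}\qquad\text{and}\qquad16\eta_j\le\theta^{(1+\nu)^j}.
\end{align}
Condition \eqref{eq:theta} gives $\delta^{1+\nu}\le1/256$, and so $\delta\le1/16$.
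Also $(2\beta_0)^\nu=(2\delta)^\nu\delta\le\delta$ and $16\eta_0\le\theta$. This proves the case $j=0$.

Assume \eqref{eq:epochs} for $j$. Then $\beta_{j+1}\le\beta_j$, and $\Lambda\ge L+1$ gives
\[
(2\beta_{j+1})^\nu\le\alpha_{j+1}\le\frac{\eta_j}\Lambda\le\frac1{16(L+1)}.
\]
Hence $(1+8\alpha_{j+1})^L\le e^{1/2}\le2$, and
$\eta_{j+1}\le\Lambda(48\eta_j\beta_j)^\nu\le(16\eta_j)^\nu\eta_j$.
This proves \eqref{eq:epochs} for $j+1$.

Lemma~\ref{lem:epoch} therefore applies to every epoch.
It gives $\sigma_{\min}(\hat\mA^t)\ge3/4$ for all $t$, and
$\Norm{\hat\vx^t}\le2\beta_j\le2\theta^{\omega_j}\beta_0$ for $jm<t\le(j+1)m$.
Since $R\beta_0=\delta\Norm{\vx^0-\vx^*}$, the theorem follows from \eqref{eq:back}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:radius}}
\begin{proof}
The hypothesis says that $\delta\le c_\nu\rho_\nu(m)$. For $m\ge16$, we have $L\le2\ln m$.

If $\nu=1$, then $\Lambda\le3\ln m$ and $(1+8\delta)^L\le e^{16\delta\ln m}\le\sqrt{\ln m}$.
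Since $u^2e^{-u/2}\le16/e^2$ for $u\ge0$, we get
\[
\theta\le\frac{192}{42^2}\cdot\frac{(\ln\ln m)^2}{\sqrt{\ln m}}\le\frac{192}{42^2}\cdot\frac{16}{e^2}<\frac14 .
\]
If $\nu<1$, then $\Lambda\rho_\nu(m)^{1+\nu}$ and $L\rho_\nu(m)$ are bounded by constants that depend only on $\nu$.
Hence $\theta=\fO_\nu(c_\nu^{1+\nu})$ for $c_\nu\le1$, and a small $c_\nu$ gives \eqref{eq:theta}.

Finally, $c^m\ge(1-\frac{15}{16m})^m\ge(17/32)^2>1/4$. For $jm<t\le(j+1)m$, Theorem~\ref{thm:main} gives
\[
r_t\ge r_{(j+1)m}=c^{m\omega_j}r_0\ge4^{-\omega_j}r_0\ge\Norm{\vx^t-\vx^*}.
\]
If $\vx^0=\vx^*$, then all iterates equal $\vx^*$ and the bound is trivial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Take $\mu=\fH_\nu=1$ and $C=24/\lambda^2$.
The function $\vf$ will be the identity plus admissible bumps on disjoint open balls, all at positive distance from the origin.
Thus $\vx^*=\vzero$ and $\mJ(\vzero)=\mI$, and Lemma~\ref{lem:bump} gives Assumption~\ref{asm:holder}.

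\medskip\noindent\textbf{Part I: the parameters.}
Set
\[
N=\lfloor m/3\rfloor,\qquad r=\delta^{1/\nu},\qquad\beta=\lambda\Big(\frac r2\Big)^{1+\nu},\qquad\gamma=\frac\lambda4\Big(\frac r2\Big)^\nu,\qquad h=\frac{\beta N^\gamma}{\sqrt{8N}} .
\]
Then $r\le1$, $\gamma\le1/8$, $h\le\beta\le r/16$ and $N\ge m/4\ge\sqrt m$. We claim that
\begin{align}\label{eq:key}
\lambda h^\nu\sqrt N\ge\frac{\lambda^2}{12}\,\delta^{1+\nu}N^{(1-\nu)/2+\lambda\nu\delta/8}\ge1 .
\end{align}
The first inequality follows by substitution.
For $\nu<1$, the middle expression is at least $\frac{\lambda^2}{12}C(N/m)^{(1-\nu)/2}\ge1$.
For $\nu=1$, we have $N^{\lambda\delta/8}\ge(\ln m)^{\lambda C/16}\ge(\ln m)^2$ and $\delta\ge C/\ln m$, so it is at least $\lambda^2C^2/12\ge1$.

Choose one index from each of the blocks $\fS_0,\dots,\fS_{3N-1}$, and name them, in this order,
\[
k_1,\,l_1,\,k_2,\,l_2,\,\dots,\,k_N,\,l_N,\;k_{N+1},\dots,k_{2N}.
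\]
For $0\le i\le N$, let $\vxi_i\in\BR^n$ equal $\frac\beta{\sqrt{2N}}\mC_{2N-i}^{-1}\vone$ on the coordinates $k_{i+1},\dots,k_{2N}$, and zero elsewhere.
By Lemma~\ref{lem:cauchy}, $\Norm{\vxi_i}\le2\beta$, and coordinate $k_{i+1}$ of $\vxi_i$ is at least $2h$.
That coordinate vanishes in $\vxi_j$ for $j>i$.
Hence the points $\vxi_0,\dots,\vxi_N,\vzero$ are at mutual distance at least $2h$.

\medskip\noindent\textbf{Part II: the first $2N$ iterations.}
Let $\vx^0=r\ve_{l_1}$, and let $\tau\in(0,1)$ be chosen below. We add two kinds of bumps.
\begin{itemize}
\item One bump has center $\vx^0$ and radius $r/2$. Its vector is $\va=-\frac\beta{\sqrt{2N}}\sum_{i=1}^{2N}\ve_{k_i}$. Its matrix $\mB$ equals $\mC_{2N}-\mI$ on the rows and columns $k_1,\dots,k_{2N}$, and zero elsewhere. It is admissible by Lemma~\ref{lem:cauchy}.
\item For each $i\in[N]$, one bump has center $\vxi_i$, radius $h$ and data
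\[
\va=-\varepsilon_i\ve_{l_i},\qquad\mB=-\frac\tau N\,\ve_{l_i}\sum_{j=1}^N\ve_{l_j}^\top,
\]
where $\varepsilon_i=0$ for $i<N$ and $\varepsilon_N=\lambda h^{1+\nu}$. Since $\Norm{\mB}\le1/\sqrt N$, it is admissible by \eqref{eq:key}.
\end{itemize}
The balls $B(\vxi_i,h)$ are disjoint and lie in $B(\vzero,3\beta)$, so they do not meet $B(\vx^0,r/2)$.

Initially, the stored equations with indices $k_1,\dots,k_{2N}$ read $\mC_{2N}(x_{k_j})_j=\frac\beta{\sqrt{2N}}\vone$.
Every other stored equation reads $x_j=0$.
Renewing equation $k_i$ at $\vxi_{i-1}$ turns it into $x_{k_i}=0$.
Renewing equation $l_i$ at $\vxi_i$ turns it into
\begin{align}\label{eq:tilt}
x_{l_i}-\frac\tau N\sum_{j=1}^Nx_{l_j}=\varepsilon_i .
\end{align}
Renewals at these points do not change the equations with unnamed indices.
So the $k$-equations and the $l$-equations remain decoupled.

Trailing principal submatrices of $\mC_{2N}$ are again of the form $\mC_{2N-i}$.
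Hence, after $i$ renewals, the $k$-subsystem is non-singular and its solution is given by $\vxi_i$.
After $i$ renewals, the $l$-subsystem has determinant $1-\tau i/N>0$, and its solution is zero if $i<N$.
By induction,
\[
\vx^{2i-1}=\vxi_{i-1}\quad\text{and}\quad\vx^{2i}=\vxi_i\qquad\text{for all }i\in[N].
\]
Now let $\mA=\mA^{2N}$. This matrix is non-singular, and its block-diagonal form gives $\Norm{\mA-\mI}\le\max\{4\gamma,\tau\}\le1$.
Summing \eqref{eq:tilt} over $i$ shows that the $l$-coordinates of $\vx^{2N+1}$ add up to $\varepsilon_N/(1-\tau)$.
We choose $\tau$ so close to $1$ that
\begin{align}\label{eq:far}
\lambda\big(\Norm{\vx^{2N+1}}/2\big)^\nu\ge22 .
\end{align}

\medskip\noindent\textbf{Part III: divergence.}
For $t>2N$, choose an index $j_t\in\fS_{(t-1)\%m}$, the block that is renewed at $\vx^t$. Define
\[
\vy_{2N+1}=\vx^{2N+1},\qquad\vy_{t+1}=\vy_t-10\Norm{\vy_t}\mA^{-1}\ve_{j_t}.
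\]
Since $\Norm{\mA}\le2$, we have $\Norm{\vy_{t+1}}\ge4\Norm{\vy_t}$.
The balls $B(\vy_t,\Norm{\vy_t}/2)$ are therefore disjoint and form a locally finite family.
By \eqref{eq:far}, they avoid $B(\vzero,2)$, which contains all earlier bumps and $\vx^0,\dots,\vx^{2N}$.
On each of these balls, add the bump with data
\[
\va=10\Norm{\vy_t}\ve_{j_t}-\vy_t,\qquad\mB=\mA-\mI .
\]
It is admissible by \eqref{eq:far}.
All bumps of the construction have $\Gamma\le23$ in \eqref{eq:bump}, so $\vf$ is Lipschitz with constant $1+23C_0\le C$.

Near $\vy_t$, we have
\[
\vf(\vx)=\mA(\vx-\vy_t)+10\Norm{\vy_t}\ve_{j_t}=\mA(\vx-\vy_{t+1}).
\]
Suppose that the stored model producing $\vx^t$ is $\mA(\vx-\vy_t)$, as it is for $t=2N+1$. Then $\vx^t=\vy_t$.
This model differs from the linearization of $\vf$ at $\vy_t$ only in row $j_t$, and that row is renewed.
So the next stored model is $\mA(\vx-\vy_{t+1})$.
By induction, $\mA^t=\mA$, $\vx^t=\vy_t$ and $\Norm{\vf(\vx^t)}=10\Norm{\vy_t}$ for all $t>2N$. This proves the theorem.
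\end{proof}

\section{The Convergence Analysis for \texttt{P-IGN}}\label{app:pign}

\subsection{Proof of Theorem~\ref{thm:pruned}}
\begin{proof}
Under either initial condition we have $\delta\le1/4$, and every point $\vz$ stored after $j_0$ epochs satisfies $\Norm{\vz-\vx^*}\le3^{-\omega_{j_0-1}}\Norm{\vx^0-\vx^*}$. Hence
\begin{align}\label{eq:small}
\frac{\fH_\nu\Norm{\vz-\vx^*}^\nu}\mu\le\frac14\cdot3^{1-(1+\nu)^{j_0-1}}\le\frac1{16n^2}.
\end{align}
Let $\mA=\mA^{j_0m}$. By \eqref{eq:stack}, $\Norm{\mA-\mJ(\vx^*)}\le\mu/(16n)$.
Since $\mA_\fI=\mU_\fI\mR$ and $1+d(n-d)\le n^2$, Lemma~\ref{lem:select} gives $\sigma_{\min}(\mA_\fI)\ge\sigma_{\min}(\mA)/n\ge15\mu/(16n)$.
It follows that
\[
\bar\mu\triangleq\sigma_{\min}\big(\mJ(\vx^*)_\fI\big)\ge\frac\mu{2n}.
\]
The subsystem satisfies Assumption~\ref{asm:holder} with the same constant.
The point $\bar\vx^0$ is one of the stored points, so \eqref{eq:small} gives
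$\fH_\nu\Norm{\bar\vx^0-\vx^*}^\nu/\bar\mu\le1/(8n)\le1/(4\sqrt d)$.
Proposition~\ref{prop:simple} with $d$ blocks now gives the rate.

Computing $\bar\vx^t$ takes at most $(j_0+1)n+d+t$ component evaluations, including both initializations.
For $j=1+\lceil\log_{1+\nu}\ln(1/\epsilon)\rceil$, we have $\omega_j\ge(1+\nu)^{j-1}\ge\ln(1/\epsilon)$.
Taking $t=jd$ and using $d\le n$ gives the stated count.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}
\begin{proof}
We may take $\mu=\fH_\nu=1$ and $\vx^0=\vzero$.
We construct $d$ equations and let the other $n-d$ be identically zero.

\medskip\noindent\textbf{Part I: a random instance.}
Set $R_0=\min\{r,1\}$, $s_j=\lambda R_j^{1+\nu}/\sqrt d$ and $R_{j+1}=2^{-j-2}s_j/d$.
Draw independent vectors $\va_j$ uniformly from $[-s_j,s_j]^d$.
Let $\vc_j=\sum_{i<j}\va_i$ and $B_j=B(\vc_j,R_j)$, and let $\phi_j$ be the admissible bump on $B_j$ with data $(-\va_j,\vzero)$. Define
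\[
\vf(\vx)=\vx+\sum_{i\ge0}\phi_i(\vx)\qquad\text{and}\qquad\vf^{[j]}(\vx)=\vx+\sum_{0\le i\le j}\phi_i(\vx).
\]
Since $\Norm{\va_j}\le R_j/8$ and $R_{j+1}\le R_j/32$, the closure of $B_{j+1}$ lies in $B(\vc_j,R_j/2)$, where $\phi_j$ is constant.
So at each point at most one $\phi_j'$ is nonzero, and both series in Lemma~\ref{lem:bump} converge uniformly.
That lemma gives Assumption~\ref{asm:holder} and $\Norm{\mJ(\vx)-\mI}\le1/4$. In particular, $\vf$ is injective and $2$-Lipschitz.
The point $\vx^*=\sum_j\va_j$ lies in every ball $B(\vc_j,R_j/2)$.
Hence $\vf(\vx^*)=\vzero$, $\mJ(\vx^*)=\mI$ and $\Norm{\vx^*}\le r$.

\medskip\noindent\textbf{Part II: each ball costs $d$ evaluations.}
Let $G_j$ be the event that the first $jd$ query points lie outside $B_j$. The event $G_0$ is certain.
Condition on the random seed of the method and on $\va_0,\dots,\va_{j-1}$.
Outside $B_j$, the functions $\vf$ and $\vf^{[j-1]}$ have the same values and Jacobians.
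The conditioning therefore determines whether $G_j$ occurs, and if it does, it determines the first $jd$ answers.

Suppose that $G_j$ occurs, and run the method on $\vf^{[j]}$.
An evaluation of component $i$ depends on $\va_j$ only through its $i$-th coordinate.
From query $jd+1$ on, reveal that coordinate with the answer.
When any of the queries $jd+1,\dots,(j+1)d$ is chosen, at most $d-1$ coordinates have been revealed, and each of the others is still uniform on $[-s_j,s_j]$.
So this query lies in $B_{j+1}=B(\vc_j+\va_j,R_{j+1})$ with probability at most $R_{j+1}/s_j$.
If none of these $d$ queries does, then the runs on $\vf$ and $\vf^{[j]}$ agree through query $(j+1)d$, and $G_{j+1}$ occurs. Thus
\[
\Pr(G_j\setminus G_{j+1})\le dR_{j+1}/s_j=2^{-j-2}.
\]
Consequently, all events $G_j$ occur together with probability at least $1/2$.
By Fubini's theorem, the same bound holds over the seed alone for some fixed sequence $(\va_j)_j$.

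On this event, $\Norm{\vx^t-\vx^*}\ge R_{\lceil t/d\rceil}/2$ for all $t\ge1$. Finally,
\[
\ln(1/R_{j+1})=(1+\nu)\ln(1/R_j)+\ln\big(2^{j+2}d^{3/2}/\lambda\big).
\]
Dividing by $(1+\nu)^{j+1}$ and summing over $j$ shows that $(1+\nu)^{-j}\ln(2/R_j)$ is bounded by a constant $K'$ depending only on $d$, $\nu$ and $r$.
The theorem follows with $K=(1+\nu)K'$.
\end{proof}

\end{document}
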